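# What the NSMM Algorithm Estimates in Bivariate Mixtures That Are Not Identifiable

Claude

*Autonomous unpublished manuscript*

**Abstract.** A conditional independence mixture with only two coordinates is not identifiable, yet the nonlinearly smoothed majorization-minimization (NSMM) algorithm and its objective function remain well defined. We ask what they estimate. With sample size $n$ and bandwidth $h$, iterates that reach the interior of the identified set drift along it, following the gradient flow of $h^2J-D/(nh)$. Here $J$ is the total Fisher information of the components and $D$ is an explicit count of degrees of freedom. When $nh^3\to\infty$, global minimizers converge to the decompositions of least Fisher information. For a nonparametric class that includes truncated normal location mixtures with identically distributed coordinates, the selected decomposition is the true one. We give examples in which the estimator is consistent if and only if $nh^3\to\infty$.

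*AMS Subject Classification:* 62G05; 62G20; 62H30

## 1. Introduction

Kernel-based relatives of the EM algorithm are a standard way to fit mixtures of unspecified product densities. Benaglia et al. (2009) gave a deterministic algorithm of this kind. Levine et al. (2011) modified it, using the nonlinear smoother studied by Eggermont (1999), so that it decreases an objective function. Zhu and Hunter (2016) expressed the resulting NSMM algorithm through a projection-multiplication operator and proved that the objective has a minimizer. Du Roy de Chaumaray et al. (2025) then obtained consistency and rates under the identifiability condition of Allman et al. (2009), which requires three coordinates.

The theory of Zhu and Hunter (2016) makes no such requirement, and their illustration of the algorithm is bivariate. In that case the model is
$$g(x)=\sum_{j=1}^m\lambda_jf_{j1}(x_1)f_{j2}(x_2),\tag{1}$$
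and a single density $g$ typically has a continuum of such representations. Hall and Zhou (2003) found a two-parameter family for $m=2$, and Henry et al. (2014) described an identified set of dimension $m(m-1)$. The order $m$ can still be estimated (Kwon and Mbakop 2021). For finite tables without smoothing, the EM fixed points are studied by Kubjas et al. (2015), and every exact decomposition is among them. To our knowledge, it has not been asked which decomposition the smoothed algorithm returns.

We show that smoothing makes a definite choice. Two small forces move the iterates along the identified set. One has size $h^2$ and comes from smoothing bias. The other has size $1/(nh)$ and comes from fitting sampling noise. We compute both, for every $m$. When the first dominates, as it does for $h\asymp n^{-1/5}$, the method imposes $m(m-1)$ explicit equations, one for each unidentified dimension. These can single out the true parameter. At $h\asymp n^{-1/3}$ the second force can destroy this consistency.

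Several ideas are borrowed. Slow motion along an attracting manifold is analyzed by Katzenberger (1991) and, for stochastic gradient descent, by Li et al. (2022). Their results do not apply here, because our state space is infinite-dimensional and the same noise is reused at every step. Selection by a vanishing penalty is a general principle (Attouch 1996). Fisher information as a roughness penalty goes back to Good and Gaskins (1971); see also Eggermont and LaRiccia (2001). Our two-norm contraction argument follows the pattern of Ionescu Tulcea and Marinescu (1950).

## 2. The Estimation Problem with Two Coordinates

### 2.1 Setup and Notation

Let $\Omega=[0,1]^2$, fix $m\ge2$, and let $G_n$ be the empirical distribution of $n$ independent observations from $g$. A parameter is a vector $e=(e_1,\dots,e_m)$ of nonnegative functions $e_j(x)=\lambda_jf_{j1}(x_1)f_{j2}(x_2)$, where each $f_{jk}$ is a density. Three conditions are in force throughout.

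**(i)** We have $g=\sum_je^0_j$ with all $\lambda_j^0>0$. For $k=1,2$, the densities $f^0_{1k},\dots,f^0_{mk}$ are strictly positive, $C^2$ and linearly independent on $[0,1]$.

**(ii)** The kernel is the reflected Gaussian kernel
$$s_h(u,v)=\sum_{i\in\mathbb Z}\{\varphi_h(u-v+2i)+\varphi_h(u+v+2i)\},$$
where $\varphi_h$ is the $N(0,h^2)$ density.

**(iii)** For some $\gamma>0$ we have $n^{-1/2+\gamma}\le h\le n^{-\gamma}$, and $\kappa=\lim(1+nh^3)^{-1}\in[0,1]$ exists.

The kernel is symmetric, positive, smooth and doubly stochastic. Write $S=S_h$ for smoothing by $s_h$ on $[0,1]$, and by $\tilde s_h(u,x)=s_h(u_1,x_1)s_h(u_2,x_2)$ on $\Omega$. Put $\mathcal Nf=\exp(S\log f)$. The objective function is
$$l(e)=-\int\log\sum_j\mathcal Ne_j\,dG_n+\int\sum_je_j .$$
Let $Pf$ be the product of the two marginals of $f$, divided by $\int f$. The NSMM algorithm is $e^{(p+1)}=G(e^{(p)})$, where
$$G(e)_j=P\circ S\left(\frac{\mathcal Ne_j}{\sum_i\mathcal Ne_i}\,G_n\right).\tag{2}$$

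Zhu and Hunter (2016) prove that $l$ has a minimizer among parameters with $f_{j1}f_{j2}\ge(\min s_h)^2$, and that every minimizer has total mass one and is a fixed point of $G$. We write $\hat e$ for any such minimizer. The *unsmoothed population EM map* is $G_0(e)_j=P(ge_j/\sum_ie_i)$.

### 2.2 The Identified Set

Let $\mathcal I$ be the set of parameters with $\sum_je_j=g$, and let $\mathcal M$ consist of its strictly positive members. Since $g$ has rank $m$, each $e\in\mathcal I$ satisfies
$$(f_{j1})_j=\theta\,(f^0_{j1})_j,\qquad(\lambda_jf_{j2})_j=\theta^{-\top}(\lambda^0_jf^0_{j2})_j$$
for a unique invertible matrix $\theta$ with unit row sums. Thus $\mathcal I$ is a compact subset of a finite-dimensional function space. The off-diagonal entries of $\theta$ identify $\mathcal M$ with an open subset of $\mathbb R^{m(m-1)}$, and we write $e_\theta$ for its points. We give $\mathcal M$ the complete-data Fisher metric
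$$\Gamma(\theta)=\sum_j\int e_j\,(\nabla_\theta\log e_j)(\nabla_\theta\log e_j)^\top .$$

Two functionals govern the algorithm. The first is
$$J(e)=\sum_jI(e_j),\qquad I(f)=\int_{f>0}\frac{|\nabla f|^2}{f}.$$
It is lower semicontinuous on $\mathcal I$ by Fatou's lemma, so it attains its minimum there.

For the second, let $w=e/g$ be the vector of posterior probabilities at $e\in\mathcal M$, and put
$$W_k(x_k)=\operatorname{diag}(\lambda_jf_{jk}(x_k)),\qquad\Sigma_k(x_k)=\int g\,ww^\top dx_{3-k},\qquad B_k=W_k-\Sigma_k .$$
The matrix $B_k$ is positive semidefinite, and $\Sigma_k$ is positive definite by linear independence. Hence the eigenvalues $\rho_{1k},\dots,\rho_{mk}$ of $W_k^{-1}\Sigma_k$ lie in $(0,1]$. One of them equals 1. The others are the squared canonical correlations between the label and the other coordinate, given $x_k$. Define
$$D(e)=\sum_{k=1}^2\sum_{i=1}^m\int_0^1\psi(\rho_{ik}(u))\,du,\qquad\psi(\rho)=\frac1{2\pi}\int_{\mathbb R}\frac{\rho\,d\omega}{\exp(\omega^2)-1+\rho}.$$
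Equivalently, with $z=\exp(-\omega^2)$,
$$D=\frac1{2\pi}\sum_k\iint\operatorname{tr}\{z(W_k-zB_k)^{-1}\Sigma_k\}\,d\omega\,du.\tag{3}$$
Both $J$ and $D$ are smooth on $\mathcal M$.

## 3. Drift of the NSMM Algorithm

### 3.1 A Gradient Flow

Put
$$\tau=h^2+\frac1{nh},\qquad\Phi=\tfrac12\{(1-\kappa)J-\kappa D\}.$$

**Theorem 3.1.** *Let the starting values $e^{(0)}$, which may depend on the data, be continuous and converge uniformly in probability to a fixed strictly positive parameter. Suppose that the orbit of this parameter under $G_0$ converges uniformly to $e_{\theta_0}\in\mathcal M$. Let*
$$\frac{d\theta}{dt}=-\Gamma(\theta)^{-1}\nabla_\theta\Phi(\theta),\qquad\theta(0)=\theta_0.\tag{4}$$

*(a) If the solution exists in $\mathcal M$ on $[0,T]$, then for any $p_n\to\infty$,*
$$\sup_{p_n\le p\le T/\tau}\|e^{(p)}-e_{\theta(p\tau)}\|_\infty\to0\quad\text{in probability}.$$

*(b) If the solution converges to a local minimizer of $\Phi$ in $\mathcal M$ that is an isolated critical point, then the same holds with $T=\infty$.*

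The proof is given in Appendix A.2.

**Remark 1.** The proof shows that the condition on the $G_0$ orbit holds throughout a uniform neighborhood of $\mathcal M$. It also covers the infinite-sample algorithm as $h\to0$, with $\tau=h^2$ and $\kappa=0$.

**Remark 2.** The drift takes on the order of $\min(h^{-2},nh)$ iterations, or $n^{2/5}$ when $h\asymp n^{-1/5}$. A run of $o(1/\tau)$ iterations, with the number of iterations tending to infinity, returns $e_{\theta_0}$ in the limit and so reflects its starting value.

The flow also restricts where fixed points can lie.

**Proposition 3.2.** *Let $K\subset\mathcal M$ be compact and contain no critical point of $\Phi$. There is $c>0$ such that, with probability tending to one, no fixed point of $G$ is within uniform distance $c$ of $K$. For $m=2$, the same holds for the $L^1$ distance.*

The proof is given in Appendix A.3.

### 3.2 The Implicit Identifying Restriction

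When $\kappa=0$, the equilibria have a simple description in terms of the Fisher divergence
$$F(f\|\tilde f)=\int f\,\{(\log f-\log\tilde f)'\}^2 .$$

**Proposition 3.3.** *A point $e\in\mathcal M$ is critical for $J$ if and only if*
$$F(f_{i1}\|f_{j1})=F(f_{j2}\|f_{i2})\qquad\text{for all }i\ne j.\tag{5}$$

*Proof.* Let $\phi=f_{i1}(x_1)f_{j2}(x_2)$. Adding $s\phi$ to $e_j$ and subtracting it from $e_i$ keeps both functions products, so it defines a curve in $\mathcal M$. Along this curve $f_{j1}$ has velocity $(f_{i1}-f_{j1})/\lambda_j$, and the other first-coordinate densities are fixed. These $m(m-1)$ curves therefore give a basis of the tangent space.

The derivative of $I$ at $f$ in the direction $\phi$ is $I(\phi)-\int\phi|\nabla\log(\phi/f)|^2$. Hence the derivative of $J$ along the curve is $F(f_{j2}\|f_{i2})-F(f_{i1}\|f_{j1})$. ∎

Thus the algorithm seeks a decomposition in which the Fisher divergence matrices of the two coordinates are transposes of each other.

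## 4. Limit of the Solution to the Minimization Problem

The next result concerns global minimizers and involves no starting value.

**Theorem 4.1.** *If $nh^3\to\infty$, the $L^1$ distance from $\hat e$ to the set of minimizers of $J$ on $\mathcal I$ tends to zero in probability. In particular, $\hat e$ is inconsistent whenever $e^0$ violates (5).*

The proof is given in Appendix A.4.

There is a natural class on which the selection is correct. Suppose that
$$f^0_{jk}(u)\propto q_k(u)\exp(\xi_ju),\tag{6}$$
where $\xi_1,\dots,\xi_m$ are distinct and $q_1,q_2$ are arbitrary positive $C^2$ densities. The weights are also arbitrary. An example is a mixture of the laws $N((\mu_j,\mu_j),\sigma^2\mathrm{Id})$ truncated to $\Omega$. The estimator is not given the structure (6), and $\mathcal M$ still has dimension $m(m-1)$.

**Theorem 4.2.** *Assume (6) and $nh^3\to\infty$.*

*(a) Up to relabeling, $e^0$ is the only minimizer of $J$ on $\mathcal I$, and $\|\hat e-e^0\|_1\to0$ in probability.*

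*(b) For starting values as in Theorem 3.1, with $e_{\theta_0}$ in a fixed neighborhood of $e^0$,*
$$\limsup_{p\to\infty}\|e^{(p)}-e^0\|_\infty\to0\quad\text{in probability}.$$
*For $m=2$ this holds, up to relabeling, for every $e_{\theta_0}\in\mathcal M$.*

The proof is given in Appendix A.5.

The matching of the tilts matters. If the second coordinate has tilts $c\xi_j$ with $|c|\notin\{0,1\}$, then (5) fails. The bandwidth condition is also sharp.

**Theorem 4.3.** *In (6), let $m=2$, $\lambda^0_1=1/2$ and $\xi_1=-\xi_2=\xi$, and let $q_1,q_2$ have different variances. For each sufficiently small fixed $\xi>0$, the estimator $\hat e$ is $L^1$ consistent up to relabeling if and only if $nh^3\to\infty$. Otherwise, with probability tending to one, a fixed $L^1$ neighborhood of $e^0$ contains no fixed point of $G$.*

The proof is given in Appendix A.6.

## 5. Discussion

In the bivariate model, agreement between long NSMM runs from different starting values is no evidence of identifiability. It can be produced by the restriction (5), which comes from the smoother. That restriction is correct under (6), which gives a setting where the method can be justified with only two coordinates. Undersmoothing to the order $n^{-1/3}$ changes the restriction, even though ordinary kernel estimates of $g$ remain consistent.

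The results have limits. We use one kernel and a common bandwidth, and Theorem 3.1 does not follow trajectories to the boundary of $\mathcal M$. We do not claim that $J$ has a unique minimizer outside (6). For $\kappa>0$ we obtain the dynamics and constrain the fixed points, but we do not determine the limit of the global minimizer.

## Appendix A. Mathematical Proofs

### A.1 Preliminary Estimates

Let $\nu=G_n-g\,dx$ and $\hat g=SG_n$. Put
$$\ell=(\log n)^2,\qquad\epsilon=\ell\sqrt\tau,\qquad\delta=\ell\{h^{1/2}+(nh^2)^{-1/2}\}.$$
By (iii),
$$h\le\epsilon\le\delta\to0,\qquad h^{3/2}+\ell n^{-1/2}=O(\delta\epsilon),\qquad\delta\epsilon^2=o(\tau).$$
Positive constants $c,C$ may change from line to line. All estimates are uniform for $\theta$ in compact subsets of $\mathcal M$.

The density $s_h(\cdot,u)$ is that of $u+h\zeta$ folded into $[0,1]$, with $\zeta$ standard normal. Folding is 1-Lipschitz, so $S$ does not increase Lipschitz constants. Also $S^i=S_{h\sqrt i}$ and $s_h(u,v)\le Ch^{-1}\exp\{-(u-v)^2/2h^2\}$. For Lipschitz $\phi$,
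$$\|S(\phi a)-\phi Sa\|_\infty\le Ch\operatorname{Lip}(\phi)\|a\|_\infty.\tag{7}$$
For $\phi\in C^2$, the difference $S\phi-\phi$ is $O(h^2)$ apart from an $O(h)$ term with Gaussian decay at scale $h$ from the boundary. Therefore
$$\|S\phi-\phi\|_\infty\le Ch,\qquad\|S\phi-\phi\|_2\le Ch^{3/2}.\tag{8}$$

**Lemma A.1.** *Let $\phi_\alpha$ be uniformly bounded nonrandom functions, possibly depending on $n$, indexed by a fixed compact Euclidean set. Suppose that $\|\phi_\alpha-\phi_{\alpha'}\|_\infty\le n^C|\alpha-\alpha'|$. With probability tending to one, for all $\alpha,u,v,k,k'$:*

*(a)* $|\int\phi_\alpha\,d\nu|\le\ell n^{-1/2}$;

*(b)* $|\int s_h(u,x_k)\phi_\alpha\,d\nu|\le\epsilon$;

*(c)* $|\int s_h(u,x_1)s_h(v,x_2)\phi_\alpha\,d\nu|\le\delta$;

*(d)* $\int_0^1|\int s_h(u,x_k)s_h(v,x_{k'})\phi_\alpha\,d\nu|\,dv\le\delta$.

*Proof.* For integrands with variance at most $V$ and supremum at most $M$, Bernstein's inequality on a net of polynomial size gives the uniform bound $C\{(V\log n/n)^{1/2}+M\log n/n\}$. In (a), (b) and (c), both $V$ and $M$ have order $1$, $h^{-1}$ and $h^{-2}$, respectively.

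Part (d) with $k\ne k'$ follows from (c). For $k=k'$, use $V=Ch^{-3}$ and $M=Ch^{-2}$ on $|u-v|\le h\log n$. Elsewhere the integrand is $O(n^{-10})$. ∎

In particular, $\hat g\to g$ uniformly in probability.

We use countably many events of this kind, including those in Step 5 below, over a compact exhaustion of $\mathcal M$. Every subsequence has a further subsequence along which, almost surely, each event holds eventually. We argue on such sample paths, which suffices for convergence in probability.

### A.2 Proof of Theorem 3.1

Let $\mathcal E$ be the space of functions $a(x)=a_1(x_1)+a_2(x_2)$ with continuous $a_k:[0,1]\to\mathbb R^m$. Unless another splitting is specified, $\int a_2=0$.

At $e=e_\theta$, put $\eta=\log e\in\mathcal E$ and $\langle a,a'\rangle=\int a^\top\operatorname{diag}(e)a'$. The associated norm $\|\cdot\|$ is equivalent to the $L^2$ norm. A dot denotes differentiation in one coordinate of $\theta$. Let $\mathcal T$ be the span of the vectors $\dot\eta$, and write $a=a^\parallel+a^\perp$ for the orthogonal decomposition with $a^\parallel\in\mathcal T$.

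Let $\sigma(v)_j=\exp(v_j)/\sum_i\exp(v_i)$. Then $\sigma(\eta)=w$, and its derivative is $V=\operatorname{diag}(w)-ww^\top$. Since $g$ does not depend on $\theta$,
$$w^\top\dot\eta=0,\qquad gV\dot\eta=g\dot w=\dot e,\qquad\int gV\,dx_{3-k}=B_k .$$
For a vector function $\phi$ with marginals $\phi_1,\phi_2$, define
$$\Pi\phi=W_1^{-1}\phi_1+W_2^{-1}\phi_2-\operatorname{diag}(\lambda)^{-1}\textstyle\int\phi .$$
Then $\langle\Pi\phi,a\rangle=\int\phi^\top a$ for $a\in\mathcal E$. When the marginals are small,
$$\log P(e+\phi)=\eta+\Pi\phi+O(\max_k\|\phi_k\|_\infty^2).\tag{9}$$

**Step 1: the linearized map.** Let $La=\Pi S(gVSa)$. Since $\langle La,a'\rangle=\int g(Sa)^\top V(Sa')$, this operator is symmetric, positive semidefinite and bounded uniformly in $h$. We first claim that
$$\int g(w^\top a)^2\ge c\|a^\perp\|^2.\tag{10}$$

Suppose $w^\top a=0$ for an additive $a\in L^2$, split so that $\int f_{j1}(a_1)_j=0$. Linear independence of the $f_{j2}$ forces each $f_{j1}(a_1)_j$ into the span of the $f_{i1}$, and $a_1$ then determines $a_2$. The solutions form a space of dimension at most $m(m-1)$, which must be $\mathcal T$.

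If (10) failed, there would be unit vectors orthogonal to the tangent spaces, at a convergent sequence of parameters, along which the left side tends to zero. By the preceding paragraph they converge weakly to zero. Now
$$\int g(w^\top a)^2=\sum_k\int a_k^\top\Sigma_ka_k+2\int g\,a_1^\top ww^\top a_2 .$$
The last term tends to zero because it is given by a compact integral operator. Uniform positive definiteness of $\Sigma_k$ gives $\|a\|\to0$, a contradiction.

Let $a^\parallel=0$. By (8), both $\langle Sa,\dot\eta\rangle=\int(S\dot e)^\top a$ and $\langle La,\dot\eta\rangle$ are $O(h\|a\|)$. Jensen's inequality gives $\|Sa\|^2\le(1+Ch)\|a\|^2$. Also
$$\langle La,a\rangle=\|Sa\|^2-\int g(w^\top Sa)^2 .$$
By (10), the compression of $L$ to $\mathcal T^\perp$ therefore has norm at most $1-c$ for small $h$. Thus
$$\|La\|\le(1-c)\|a\|,\qquad\|(La)^\parallel\|\le Ch\|a\|\qquad(a^\parallel=0).\tag{11}$$

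For a uniform bound, put $M_k=W_k^{-1}B_k$ and
$$\|a\|_-=\max_k\sup\Big\{\Big|\int\phi a_k\Big|:\|\phi\|_\infty+\operatorname{Lip}(\phi)\le1\Big\}.$$
The $k$th marginal of $S(gVSa)$ is $S(B_kSa_k)+O(\|a\|_-)$, and its integral is $O(\|a\|_-)$. By (7), for any splitting of $a$,
$$\Big\|La-\sum_kM_kS^2a_k\Big\|_\infty\le C\big(h\max_k\|a_k\|_\infty+\|a\|_-\big).\tag{12}$$

The symmetric matrices $W_k^{1/2}M_kW_k^{-1/2}$ have spectrum in $[0,1-c]$. For $|a|_*=\max_k\sup_u|W_k^{1/2}a_k|$, (7) and (12) therefore give $|La|_*\le(1-c)|a|_*+C\|a\|$. Taking $C_1$ large and using (11), the norm $N_\theta(a)=|a|_*+C_1\|a\|$ satisfies
$$N_\theta(La)\le(1-c)N_\theta(a)\qquad(a^\parallel=0).\tag{13}$$
This norm is equivalent to $\|\cdot\|_\infty$.

**Step 2: one iteration.** By the implicit function theorem, the logarithm of a parameter uniformly near $\mathcal M$ is uniquely $\eta_\theta+a$ with $a$ small and $a^\parallel=0$. Write the logarithm of the next iterate as $\eta_\theta+y=\eta_{\theta^+}+a^+$. Linearizing the orthogonality equations for $a^+$ gives
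$$\theta^+-\theta=\Gamma^{-1}\langle y,\nabla_\theta\eta\rangle+O(\|y\|_\infty\|y^\parallel\|),\qquad\|a^+-y\|_\infty\le C\|y^\parallel\|.\tag{14}$$

Define the noise terms
$$\nu_k(u)=\int s_h(u,x_k)\,w\,d\nu,\qquad\chi=\sum_kW_k^{-1}\nu_k .$$
By Lemma A.1(b), $\nu_k$ and its first two $\theta$-derivatives are $O(\epsilon)$. Lemma A.1(a) bounds $\int_0^v\nu_k$ by $O(\delta\epsilon)$, uniformly in $v$. Integration by parts then gives
$$\Big|\int\phi\,S^i\nu_k\Big|\le C\delta\epsilon\,(\|\phi\|_\infty+\operatorname{Lip}\phi),\qquad i\ge0.\tag{15}$$

Put $A=\|a\|_\infty$ and $\varrho=A^2+\delta A+\delta\epsilon$. The weights in (2) are
$$\sigma(S\eta+Sa)=w+V(S\eta-\eta)+VSa+O(h^2+A^2).$$
Integrate this against $s_h(u,x_k)\,dG_n$.

- The first term gives the marginal of $e$, the noise $\nu_k$, and a bias bounded as in (8).
- The second gives another such bias, plus $O(h\epsilon)$ by Lemma A.1(b).
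- The third gives the marginal of $S(gVSa)$, plus $O(\delta A)$ by Lemma A.1(d).
- The remainder stays $O(h^2+A^2)$ because $\hat g$ is bounded.

By (9),
$$y=La+\chi+r,\qquad\|r\|\le C\varrho,\qquad\|r\|_\infty\le C(\varrho+h).\tag{16}$$
Equations (11), (14) and (15) now yield $\|y^\parallel\|+|\theta^+-\theta|\le C\varrho$.

**Step 3: the transient.** The norms at $\theta$ and $\theta^+$ differ by a factor $1+O(\varrho)$. If $A$ is below a small constant, (13), (14) and (16) give
$$N_{\theta^+}(a^+)\le(1-c)N_\theta(a)+C\epsilon.\tag{17}$$
After $O(\log n)$ iterations, $A\le C\epsilon$ and hence $\varrho\le C\delta\epsilon$.

We next identify $a$ to leading order. Let $b=b_1+b_2$, where
$$b_k=\sum_{i\ge0}M_k^iW_k^{-1}S^{2i}\nu_k .$$
The matrix coefficients decay geometrically, as do their derivatives in $u$ and $\theta$. Hence $b_k$ and $\dot b_k$ are $O(\epsilon)$. By (15), $\|b\|_-+\|b^\parallel\|\le C\delta\epsilon$. By (7) and (12), $Lb+\chi=b+O(\delta\epsilon)$. It follows that, in $L^2$,
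$$a^+-b_{\theta^+}=L(a-b_\theta)+O(\delta\epsilon).$$
By (11), after $O(\log n)$ further iterations,
$$\|a\|_\infty+\|y\|_\infty\le C\epsilon,\qquad\|a-b\|+\|y-b\|\le C\delta\epsilon.\tag{18}$$
These bounds persist while $\theta$ stays in the compact set under consideration. If $A$ initially equals $A_0$, summing the bounds $C\varrho$ shows that $\theta$ moves by at most $CA_0^2+o(1)$ during the transient.

**Step 4: the tangential increment.** Assume (18), and put $\Psi(v,v')=\sigma(v)^\top v'$. Since $P$ preserves marginals and $\dot\eta$ is additive, (2) gives the exact identity
$$\int\sum_j\dot e_j\exp(y_j)=\int\Psi(S\eta+Sa,S\dot\eta)\,dG_n,\tag{19}$$
where $y_j$ denotes the $j$th component. We expand both sides up to $O(\delta\epsilon^2)=o(\tau)$.

In quadratic terms integrated against a smooth density, (18) allows $a$ and $y$ to be replaced by $b$. Terms involving both $b_1$ and $b_2$ are $O(\delta\epsilon^2)$, because $\|b\|_-\le C\delta\epsilon$. The left side of (19) is therefore
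$$\langle y,\dot\eta\rangle+\frac12\sum_k\int b_k^\top\dot W_kb_k+o(\tau).$$
On the right, we expand to second order in $Sa$, with remainder $O(\epsilon^3)$.

*Order zero.* Put $Y=(\eta,\dot\eta)$, so that $\Psi(Y)\equiv0$. Taylor expansion of $0=S\{\Psi(Y)\}$ about $SY$ shows that $h^{-2}\Psi(SY)$ is uniformly bounded. At interior points it converges to
$$-\frac12\sum_k\Psi''(Y)[\partial_kY,\partial_kY].$$
The sum here is the dot derivative of $\sum_k\partial_k\eta^\top V\partial_k\eta$, whose integral against $g$ is $J-I(g)$. With Lemma A.1(a), the contribution is $-h^2\dot J/2+o(h^2)$.

*Order one.* The coefficient of $Sa$ is $\dot w+r'$, where $r'$ is nonrandom and bounded as in (8). Its remainder $r'$ contributes $O(h^{3/2}\epsilon)$ against $g$, and $O(h\epsilon^2)$ against $\nu$ by Lemma A.1(b). Next,
$$\int g\,\dot w^\top Sa=\int(S\dot e)^\top a=\langle\dot\eta,a\rangle+O(h^{3/2}\epsilon)=o(\tau).$$
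What remains is $\int\dot w^\top Sa\,d\nu=\sum_k\int b_k^\top\dot\nu_k+o(\tau)$.

*Order two.* This term is $\frac12\int(Sa)^\top\dot V\,Sa\,dG_n+O(h\epsilon^2)$. Its $\nu$ part is $O(\delta\epsilon^2)$ by Lemma A.1(d). The rest is $\frac12\sum_k\int(Sb_k)^\top\dot B_kSb_k+o(\tau)$.

Collecting terms gives
$$\langle y,\dot\eta\rangle=-\frac{h^2}2\dot J+Q_\theta+o(\tau),\tag{20}$$
where
$$Q_\theta=\sum_k\int\Big\{b_k^\top\dot\nu_k+\tfrac12(Sb_k)^\top\dot B_kSb_k-\tfrac12b_k^\top\dot W_kb_k\Big\}.$$

**Step 5: the noise force.** For fixed $\theta$, expanding the series gives $Q_\theta=\iint\mathcal K(x,x')\,d\nu(x)\,d\nu(x')$. The kernel $\mathcal K$ is a sum of terms
$$\phi(x)\tilde\phi(x')\int\alpha(u)\,s_{h\sqrt i}(u,x_k)\,s_{h\sqrt{i'}}(u,x_k')\,du,\qquad i,i'\ge1 .$$
Here $\phi,\tilde\phi$ are entries of $w$ or $\dot w$, and the Lipschitz functions $\alpha$ decay geometrically in $i+i'$. Thus $|\mathcal K|\le C/h$ and $\iint|\mathcal K|\le C$. Separating diagonal and off-diagonal terms in the centered double sum gives
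$$EQ_\theta=\frac1n\int\mathcal K(x,x)g(x)\,dx+O(n^{-1}),\qquad\operatorname{Var}Q_\theta\le\frac C{n^2h}+\frac C{n^3h^2}\le Ch\tau^2 .$$

For $x_k=x_k'\in(0,1)$, the integral in $u$, multiplied by $h$, converges to
$$\frac{\alpha(x_k)}{\sqrt{2\pi(i+i')}}=\frac{\alpha(x_k)}{2\pi}\int z^{(i+i')/2}\,d\omega .$$
Put $H_k=\sum_iz^iM_k^iW_k^{-1}=(W_k-zB_k)^{-1}$, a symmetric matrix. Dominated convergence yields
$$nh\,EQ_\theta\to\frac1{2\pi}\sum_k\iint\frac z2\operatorname{tr}\big\{H_k\dot\Sigma_k-H_k(\dot W_k-z\dot B_k)H_k\Sigma_k\big\}\,d\omega\,du .$$
By (3), this limit is $\dot D/2$.

The map $\theta\mapsto Q_\theta$ has Lipschitz constant $O(\epsilon^2)=O(\ell^2\tau)$. Apply Chebyshev's inequality at level $h^{1/4}\tau$ on a net of mesh $\ell^{-3}$. The net has polylogarithmic size, and each point has failure probability $O(h^{1/2})$. Hence $Q_\theta=\dot D/(2nh)+o(\tau)$ uniformly, with probability tending to one. By (14) and (20),
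$$\theta^+-\theta=-\tau\,\Gamma^{-1}\nabla_\theta\Phi+o(\tau).\tag{21}$$

**Step 6: conclusion.** For fixed $p$, Lemma A.1(b) and induction show that $e^{(p)}$ converges uniformly to the $p$th point of the $G_0$ orbit. Given a small $\alpha>0$, there is therefore a fixed iteration at which $\|e^{(p)}-e_{\theta_0}\|_\infty\le\alpha$ for all large $n$.

Apply Steps 2 to 5 from that iteration, on a compact neighborhood of $\theta([0,T])$. The transient lasts $O(\tau\log n)=o(1)$ in rescaled time. Afterwards (21) is an Euler scheme for (4). Gronwall's inequality keeps the iterates in the neighborhood and bounds the error by $C\alpha+o(1)$. This proves (a).

In (b), the limit $\theta^*$ is a strict local minimizer. Take a small closed ball around it containing no other critical point, and let $U_s$ be the part of the ball where $\Phi\le\Phi(\theta^*)+s$. For small fixed $s$ and large $n$, a step (21) from $U_{s/2}$ stays in $U_s$, and a step from $U_s\setminus U_{s/2}$ decreases $\Phi$. By (a) the iterates enter $U_s$, and they never leave. Letting $s\to0$ proves (b). ∎

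For Remark 1, take $S$ to be the identity and $\nu=0$, with $h=\epsilon=\delta=0$. Then (17) and $|\theta^+-\theta|\le CA^2$ give convergence of $G_0$ near $\mathcal M$. For the infinite-sample algorithm, take $\nu=0$, $\epsilon=h$ and $\delta=h^{1/2}$. The transient then has length $O(\log(1/h))$.

### A.3 Proof of Proposition 3.2

If the first claim failed, then on some sample path as in Appendix A.1, a subsequence of fixed points would converge uniformly to a point $e\in K$. The proof of Theorem 3.1 applies to this path with these starting values. Their orbits are constant, whereas the solution of (4) from $e$ is not. This is a contradiction.

For $m=2$, it remains to show that fixed points $\tilde e$ converging in $L^1$ to $e\in\mathcal M$ converge uniformly. Let $\tilde\mu_{jk}$ and $\mu_{jk}$ be the $k$th marginals of $\tilde e_j$ and $e_j$. By (2), $\tilde\mu_{1k}+\tilde\mu_{2k}$ is the marginal $\hat g_k$ of $\hat g$, so these functions are bounded.

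Extend $\tilde\mu=\tilde\mu_{j2}$ to $\mathbb R$ by reflection. It is a Gaussian convolution of a positive measure, so $(\log\tilde\mu)''\ge-h^{-2}$. The midpoint inequality and the upper bound give
$$C\ge\log\tilde\mu(v+h\zeta)\ge2\log\tilde\mu(v)-C-\zeta^2.\tag{22}$$

Divide $[0,1]$ into $\lceil1/h\rceil$ equal cells, and let $\Delta=\sum_j|\tilde\mu_{j2}-\mu_{j2}|$. Call a cell *good* if $S_{2h}\Delta\le\|\Delta\|_1^{1/2}$ somewhere in it. By Markov's inequality the other cells have total length $o(1)$.

Since $s_h(v',\cdot)\le Cs_{2h}(v,\cdot)$ for $|v-v'|\le h$, we have $S\Delta\to0$ uniformly on good cells. Every point of a good cell is therefore within $h$ of a point where $\tilde\mu\ge c$. Using (22) for domination, we conclude that
$$S\log\tilde\mu_{j2}-\log\mu_{j2}\to0\quad\text{uniformly on good cells}.$$

Let $d$ be the minimum of $\log(\tilde\mu_{11}/\tilde\mu_{21})-\log(\mu_{11}/\mu_{21})$, attained at $u$, and suppose $d<0$. When $x_2$ lies in a good cell, the weight $\tilde w_1$ in (2) satisfies
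$$\operatorname{logit}\tilde w_1\ge\operatorname{logit}w_1+d-o(1).$$
The probability measure $dQ=s_h(u,x_1)\,dG_n/\hat g_1(u)$ gives each $x_2$-cell mass at most $Ch$, because $\hat g\le C$. The cells that are not good thus have $Q$-mass $o(1)$.

Put $\phi(v)=v/\{1-(1-\exp d)v\}$. Divide the fixed point equation $\tilde\mu_{11}(u)/\hat g_1(u)=\int\tilde w_1\,dQ$ by $\exp d$, and apply Lemma A.1(b). With expectations under $g$, this gives
$$\phi\big(E[w_1\mid X_1=u]\big)\ge E[\phi(w_1)\mid X_1=u]-o(1).$$
But $\phi''\ge2(1-\exp d)$, and $\operatorname{Var}(w_1\mid X_1=u)\ge c$ because $\Sigma_1$ is positive definite. Hence $d\ge-o(1)$.

Exchanging labels and coordinates shows that both marginal log ratios converge uniformly. The sums $\hat g_k$ also converge uniformly, so $\tilde e\to e$ uniformly. ∎

### A.4 Proof of Theorem 4.1

**Step 1: splitting the objective.** For a positive parameter of mass one, write $\bar e=\sum_je_j$. Since $\mathcal N$ is multiplicative,
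$$l(e)=1-\int\hat g\log\bar e+R(e),\qquad R(e)=-\int\log\sum_j\mathcal N(e_j/\bar e)\,dG_n\ge0.\tag{23}$$

Let $e^*$ minimize $J$ on $\mathcal I$, and put $J_*=J(e^*)-I(g)$. The parameter $Se^*$ is admissible and has sum $Sg$. Jensen's inequality with weights $e^*_j/g$ gives
$$ER(Se^*)\le\sum_j\int e_j^*\log\frac{e_j^*}g-\sum_j\int Se_j^*\log\frac{Se_j^*}{Sg}.$$
The heat equation with reflecting boundary gives de Bruijn's identity,
$$\int f\log f-\int Sf\log Sf=\frac12\int_0^{h^2}I(S_{\sqrt t}f)\,dt .$$
We have $I(Sf)\le I(f)$ by $|\partial_kSf|\le S|\partial_kf|$ and the Cauchy–Schwarz inequality. Also $I(Sg)\to I(g)$. Therefore $T_n=2h^{-2}R(Se^*)$ satisfies
$$\limsup ET_n\le J_*.\tag{24}$$

**Step 2: a bound on the noise.** Regard $S\nu$ as the kernel of an operator on $L^2[0,1]$. In the orthonormal cosine basis $(c_i)$, its entries are
$$\exp\{-\pi^2h^2(i^2+i'^2)/2\}\int c_i(x_1)c_{i'}(x_2)\,d\nu .$$
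Split the matrix of integrals into $N\times N$ blocks, with $N=\lceil1/h\rceil$. Testing a block against two unit vectors gives an integrand with variance at most $C$ and supremum at most $2N$.

Bernstein's inequality on two $1/4$-nets, each of size at most $9^N$, bounds the expected norm of a block by $C(\sqrt{N/n}+N^2/n)$. The Gaussian factors are summable over blocks. Since $nh^3\to\infty$,
$$E\|S\nu\|_{\rm op}\le C\{(nh)^{-1/2}+(nh^2)^{-1}\}=o(h).$$

For $\phi=1/Sg$, the formula $\phi(x)=\phi(0,x_2)+\int_0^1 1\{v\le x_1\}\,\partial_1\phi(v,x_2)\,dv$ represents $\phi$ as an integral of products of bounded univariate functions. Hence $\|S\nu/Sg\|_{\rm op}\le C\|S\nu\|_{\rm op}$. Passing to a subsequence, we may assume that almost surely this norm is $o(h)$ and $R(Se^*)\to0$.

**Step 3: limit points.** Now let $\bar e=\sum_j\hat e_j$. From (23) and $l(\hat e)\le l(Se^*)$,
$$KL(\hat g,\bar e)\le KL(\hat g,Sg)+R(Se^*)\to0 .$$
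Thus $\bar e\to g$ in $L^1$. A function of rank $m$ is not an $L^1$ limit of functions of smaller rank, so $\hat\lambda_j\ge c$. The fixed point equation bounds the marginals of $\hat e_j$ by those of $\hat g$. Consequently the $\hat f_{jk}$ and $\bar e$ are bounded.

Along any subsequence we can extract limits of the weights and weak-star limits of the $\hat f_{jk}$. They define a point $e\in\mathcal I$. Choose bounded $\phi_i$ with $\int\phi_if_{j2}=1\{i=j\}$. Then
$$\int\bar e\,\phi_i\,dx_2=\hat\lambda_i\hat f_{i1}+o(1),$$
and the left side tends to $\lambda_if_{i1}$ in $L^1$. The second coordinate is treated in the same way, so $\hat e\to e$ in $L^1$.

Next use $\log(1+v)\le v-cv^2$ for $-1<v\le C$. The function $\bar e-Sg$ has integral zero and rank at most $2m$, so
$$\int\hat g\log\frac{\bar e}{Sg}\le\sqrt{2m}\,\Big\|\frac{S\nu}{Sg}\Big\|_{\rm op}\|\bar e-Sg\|_2-c\|\bar e-Sg\|_2^2\le o(h^2).$$
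By (23),
$$2h^{-2}R(\hat e)\le T_n+o(1).\tag{25}$$

**Step 4: a lower bound.** Let $\hat w$ be the weights in (2) at $\hat e$. Given the data, draw $X\sim G_n$. Given $X$, draw independently a label $Z\sim\hat w(X)$ and a point $U\sim\tilde s_h(\cdot,X)$. In this step, expectations refer to these draws. Put $\tilde w_j(u)=\Pr(Z=j\mid U=u)$. Then
$$R(\hat e)=E\log\frac{\hat w_Z(X)}{\tilde w_Z(U)}+E\log\frac{\tilde w_Z(U)}{(\hat e_Z/\bar e)(U)}.\tag{26}$$
Both terms are nonnegative and $R(\hat e)\to0$. Along a subsequence with $\hat e\to e$, Pinsker's inequality therefore gives $\tilde w\to w=e/g$ in $L^1$.

Let $Y=h^2\nabla_u\log\{\tilde s_h(u,X)/\hat g(u)\}$. Differentiation gives
$$E[Y\mid U=u]=0,\qquad E[Y1\{Z=j\}\mid U=u]=h^2\nabla\tilde w_j(u).$$
Restrict $u$ to a compact subset of the interior of $\Omega$. The vector $h^2\nabla_u\log\tilde s_h(u,X)$ is bounded. It equals $X-u+O(n^{-10})$ when $|X-u|\le h\log n$, an event of conditional probability $1-O(n^{-10})$.

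Apply Lemma A.1(c) to the monomials of degree at most two in $(x-u)/h$, truncated at $\pm\ell$ and divided by $\ell$. It shows that the first two conditional moments of $(X-u)/h$ converge uniformly to the standard normal ones. Hence, uniformly for bounded $v$,
$$\log E[\exp(v^\top Y)\mid U=u]=\tfrac12h^2|v|^2+o(h^2).$$

The first term of (26) is the average divergence of the law of $X$ given $(U,Z)$ from its law given $U$. Apply $KL(Q,Q')\ge E_Qf-\log E_{Q'}\exp f$ with $f=\phi_j(u)^\top Y/\hat g(u)$, where $\phi_j$ is a smooth vector field with compact support in the interior. This gives
$$2h^{-2}R(\hat e)\ge\sum_j\int\big\{-2\tilde w_j\operatorname{div}\phi_j-\tilde w_j|\phi_j|^2/\hat g\big\}-o(1).$$
Pass to the limit and then take the supremum over the $\phi_j$. We obtain
$$\liminf2h^{-2}R(\hat e)\ge\sum_j\int_{w_j>0}g\,\frac{|\nabla w_j|^2}{w_j}=J(e)-I(g).\tag{27}$$

**Step 5: conclusion.** Equations (25) and (27) give $\liminf T_n\ge J_*$ almost surely. Since $T_n\ge0$, dominated convergence gives $E(T_n-J_*)^-\to0$. With (24), this implies $E|T_n-J_*|\to0$.

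Along a further subsequence, $T_n\to J_*$ almost surely. Then (25) and (27) show that every limit point of $\hat e$ minimizes $J$. The last assertion of the theorem follows from Proposition 3.3, since the set of minimizers is closed. ∎

### A.5 Proof of Theorem 4.2

Put $\partial_-=\partial_1-\partial_2$. A product function satisfies $\partial_1e_j\,\partial_2e_j=e_j\,\partial_1\partial_2e_j$. For every $e\in\mathcal I$, it follows that
$$J(e)=\int\Big\{2\partial_1\partial_2g+\frac{(\partial_-g)^2}g\Big\}+\sum_j\int_{w_j>0}g\,\frac{(\partial_-w_j)^2}{w_j}.\tag{28}$$
Zeros cause no difficulty, because the derivative of a nonnegative factor vanishes at its interior zeros.

Under (6), $w^0$ depends only on $x_1+x_2$. The last sum in (28) thus vanishes at $e^0$, and so it vanishes at every minimizer. At a minimizer, $e_j/(q_1q_2)$ is then a nonzero product $A(x_1)B(x_2)$ with $A'B=AB'$. Such a product is a multiple of an exponential in $x_1+x_2$. Linear independence of exponentials gives $e=e^0$ up to labels, and Theorem 4.1 proves (a).

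By (28), the Hessian of $J$ at $e^0$ in a tangent direction $\dot\eta$ is $2\sum_j\int e_j^0(\partial_-\dot\eta_j)^2$. If it vanishes, each $\dot\eta_j$ is affine in $s=x_1+x_2$. The functions $\exp(\xi_js)$ and $s\exp(\xi_js)$ are linearly independent, so $\sum_je_j^0\dot\eta_j=0$ forces $\dot\eta=0$. The minimum is therefore nondegenerate, and Theorem 3.1(b) gives the local statement in (b).

Now let $m=2$ and $\xi_0=\xi_1-\xi_2>0$. Write $e^0_j=A_j(x_1)B_j(x_2)$, $y_1=A_1/A_2$ and $y_2=B_1/B_2$, so that $y_k'=\xi_0y_k$. Any point of $\mathcal M$ has factor vectors $MA$ and $M^{-\top}B$, where after relabeling $\det M>0$.

Positivity gives $M_{11}y_1+M_{12}>0$ and $M_{11}/y_2-M_{12}>0$, so $M_{11}>0$. Similarly $M_{22}>0$. After scaling the rows of $M$,
$$e_1=e_2^0\,\frac{(y_1+\alpha)(y_2-\beta)}{1-\alpha\beta},\qquad e_2=e_2^0\,\frac{(1+\beta y_1)(1-\alpha y_2)}{1-\alpha\beta},$$
where
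$$-\min y_1<\alpha<1/\max y_2,\qquad-1/\max y_1<\beta<\min y_2 .$$
On the closure of this rectangle, $\alpha\beta<1$. At a boundary point some factor has a simple zero, so $J=\infty$. By lower semicontinuity, the sublevel sets of $J$ are compact in the open rectangle.

The slopes $d_k=\xi_0^{-1}\{\log(f_{1k}/f_{2k})\}'$ are positive and equal
$$d_1=\frac{y_1}{y_1+\alpha}-\frac{\beta y_1}{1+\beta y_1},\qquad d_2=\frac{y_2}{y_2-\beta}+\frac{\alpha y_2}{1-\alpha y_2}.$$
With $E_{jk}$ denoting expectation under $f_{jk}$, condition (5) reads
$$E_{11}d_1^2=E_{22}d_2^2,\qquad E_{21}d_1^2=E_{12}d_2^2 .$$

If $\alpha,\beta\ge0$ are not both zero, then $d_1<1<d_2$ and the condition fails. If $\alpha,\beta\le0$ are not both zero, then $d_2<1<d_1$ and it fails again.

If $\alpha>0>\beta$, both slopes are strictly increasing. The likelihood ratios $f_{1k}/f_{2k}$ also increase, so the condition would imply
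$$E_{11}d_1^2>E_{21}d_1^2=E_{12}d_2^2>E_{22}d_2^2,$$
a contradiction. If $\alpha<0<\beta$, both slopes decrease and the inequalities are reversed.

Thus $e^0$ is the only critical point in the rectangle. Every trajectory stays in a compact sublevel set and so converges to it. Theorem 3.1(b) completes the proof. ∎

### A.6 Proof of Theorem 4.3

Sufficiency is Theorem 4.2(a). Suppose $\kappa>0$. Since $\nabla_\theta J(e^0)=0$, Proposition 3.2 reduces the remaining claims to $\nabla_\theta D(e^0)\ne0$.

Write the two true densities in coordinate $k$ as $g_k(1\pm u_k)$, so that $g=g_1g_2(1+u_1u_2)$. Replacing $(u_1,u_2)$ by $(su_1,u_2/s)$ gives a curve in $\mathcal M$ through $e^0$ at $s=1$. The nontrivial eigenvalue of $W_k^{-1}\Sigma_k$ is
$$\rho_k=\frac{\operatorname{Var}(w_1\mid x_k)}{E[w_1\mid x_k]\,E[w_2\mid x_k]}.$$
Direct substitution gives
$$\rho_1=(s^{-2}-u_1^2)\int\frac{g_2u_2^2}{1+u_1u_2}\,dx_2,\qquad\rho_2=(s^2-u_2^2)\int\frac{g_1u_1^2}{1+u_1u_2}\,dx_1 .$$
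At $s=1$, therefore,
$$\frac{dD}{ds}=2\int\frac{\rho_2\psi'(\rho_2)}{1-u_2^2}\,dx_2-2\int\frac{\rho_1\psi'(\rho_1)}{1-u_1^2}\,dx_1 .$$

Let $q_k$ have mean $\bar x_k$ and variance $v_k$. As $\xi\to0$, we have $u_k=\xi(x_k-\bar x_k)+O(\xi^2)$. Hence $\rho_1\sim\xi^2v_2$ and $\rho_2\sim\xi^2v_1$ uniformly. Substituting $\omega=\sqrt\rho\,t$ and using dominated convergence,
$$\sqrt\rho\,\psi'(\rho)\to\frac1{2\pi}\int\frac{t^2\,dt}{(1+t^2)^2}=\frac14\qquad(\rho\to0).$$
Consequently
$$\frac{dD}{ds}=\frac\xi2\big(\sqrt{v_1}-\sqrt{v_2}\big)+o(\xi),$$
which is nonzero for small $\xi>0$. ∎
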